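\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\dGAB}{d_{\mathrm{GAB}}^{(\alpha,\beta),\psi}}
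\newcommand{\dAB}{d_{\mathrm{AB}}}
\newcommand{\ind}[1]{\boldsymbol{1}_{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\title{Characterization of the Generalized Alpha-Beta Divergences\\ that are Alpha-Beta Divergences in Disguise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized alpha-beta (GAB) divergences are obtained by applying a generating function $\psi$ to the three integrals of an alpha-beta (AB) divergence. We ask when the result is only an AB divergence again, evaluated after some nonlinear re-encoding of the densities. For positive hyperparameters, we show that this happens exactly when $\psi$ is a constant plus a power series with nonnegative coefficients. This extends Schoenberg's theorem to asymmetric divergences, for which positive definiteness is not available. The main step is a characterization of independent sampling. Suppose that an experiment is indexed by probability densities, and that its R\'enyi divergence of one order $\lambda\in(0,1)$ is a $C^2$ function of that of the densities. If $\lambda\neq 1/2$, the experiment is equivalent to an i.i.d.\ sample of random size. At $\lambda=1/2$, Gaussian white noise is a counterexample. We also show that $\psi$ must be analytic at the origin even when the re-encoding may use any other positive hyperparameters. The logarithmic divergences, the bridge divergences and the J2 divergences of non-integer index admit no such re-encoding.
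\end{abstract}

\section{Introduction}\label{sec:intro}

Much of robust parametric inference rests on minimizing a divergence between the data and a model. Two standard choices are the power divergences of \citet{cressie1984} and the density power divergences of \citet{basu1998}. Both belong to the Alpha-Beta (AB) family of \citet{cichocki2011}. Other choices apply a logarithm or a power to the integrals from which these divergences are built \citep{jones2001,fujisawa2008,kuchibhotla2019}. Extending the work of \citet{ray2023}, \citet{roy2025} allowed an arbitrary generating function $\psi$ in this role. They showed that, apart from some special hyperparameters, the resulting generalized alpha-beta (GAB) form is a divergence precisely when $\psi(e^x)$ is strictly increasing and convex.

A new formula, however, need not be a new way of measuring discrepancy. The zooming property of \citet{roy2025} shows that the substitution $p\mapsto p^w$ turns some members of the family into others. A different substitution removes a nonlinear generating function altogether: for $\psi(x)=x^2$, the GAB divergence between $p$ and $q$ is the AB divergence between $p\otimes p$ and $q\otimes q$. Once arbitrary nonlinear substitutions are allowed, it is not clear how much of the GAB family lies outside the AB family. We therefore ask:
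\begin{quote}
\emph{For which $\psi$ can the densities be re-encoded so that the GAB divergence becomes an ordinary AB divergence, and what can the re-encoding be?}
\end{quote}

After the preliminaries of Section~\ref{sec:prelim}, we formalize the question and relate it to earlier work in Section~\ref{sec:rep}. Section~\ref{sec:theory} contains the answers. For $\alpha,\beta>0$, the only such generating functions are nonnegative combinations of integer powers, up to an additive constant (Theorem~\ref{thm:char}). For asymmetric power divergences between probability distributions, the re-encoding is also unique: it must be a sample of random size (Theorem~\ref{thm:rigid}). Passing to other positive hyperparameters still forces $\psi$ to be analytic (Theorem~\ref{thm:analytic}), whereas hyperparameters of opposite signs impose no restriction on finite families (Proposition~\ref{prop:universal}). Section~\ref{sec:appl} applies these results to the known families, and Section~\ref{sec:conclusion} lists what remains open. The proofs are collected in the Appendix.

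\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For $\lambda\in(0,1)$ put $\lb=1-\lambda$ and
\begin{equation*}
\delta_\lambda(x,y)=\lambda x+\lb y-x^\lambda y^{\lb},\qquad H_\lambda(u,v)=\int u^\lambda v^{\lb},
\end{equation*}
where $x,y\geq0$ and $u,v$ are probability densities. The affinity $H_\lambda$ does not depend on the dominating measure, so we also apply it to probability measures. It satisfies $1-H_\lambda(u,v)=\int\delta_\lambda(u,v)$, and the R\'enyi divergence of order $\lambda$ is $-\lb^{-1}\ln H_\lambda$. The arithmetic-geometric mean inequality gives
\begin{equation}\label{eqn:young}
\min(\lambda,\lb)\,(\sqrt x-\sqrt y)^2\leq\delta_\lambda(x,y)\leq(\sqrt x-\sqrt y)^2 .
\end{equation}

We write $\Pcal$ for the set of probability densities on $[0,1)$ and $\Jcal_n$ for the partition of $[0,1)$ into half-open intervals of length $2^{-n}$. A \emph{dyadic set} is a finite union of such intervals, and a \emph{step function} is a function that is constant on the members of some $\Jcal_n$. The step densities form the set $\Scal\subset\Pcal$, and the strictly positive ones form $\Scal_+$.

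\subsection{Existing divergence measures}

Let $\inner{p,q}_{\alpha,\beta}=\int p^\alpha q^\beta$. For $\alpha\beta(\alpha+\beta)\neq0$, the GAB divergence of \citet{roy2025} is
\begin{equation}\label{eqn:gab}
\dGAB(p,q)=\frac{\psi(\inner{p,p}_{\alpha,\beta})}{\beta(\alpha+\beta)}+\frac{\psi(\inner{q,q}_{\alpha,\beta})}{\alpha(\alpha+\beta)}-\frac{\psi(\inner{p,q}_{\alpha,\beta})}{\alpha\beta}.
\end{equation}
The choice $\psi(x)=x$ gives the AB divergence. This is a single integral of a nonnegative function, so it makes sense for unnormalized functions on any measure space. When $\alpha,\beta>0$,
\begin{equation}\label{eqn:ab}
\dAB^{(\alpha,\beta)}(p,q)=\frac1{\alpha\beta}\int\delta_\lambda(p^{\alpha+\beta},q^{\alpha+\beta}),\qquad \lambda=\frac{\alpha}{\alpha+\beta}.
\end{equation}
For positive functions and all real $\alpha,\beta$, including the limiting cases,
\begin{equation}\label{eqn:ab-all}
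\dAB^{(\alpha,\beta)}(p,q)=\int\Delta_{\alpha,\beta}(\ln p,\ln q),\qquad \Delta_{\alpha,\beta}(x,y)=\int_y^x\!\!\int_y^s e^{\alpha s+\beta t}\dd t\dd s .
\end{equation}

\section{Alpha-Beta representations of GAB divergences}\label{sec:rep}

\subsection{Definition of representability}

Unless stated otherwise, $\alpha,\beta>0$, $\lambda=\alpha/(\alpha+\beta)$, and $\psi$ is continuous on $(0,\infty)$. Let $\Dcal_1$ and $\Dcal_{\leq1}$ be the sets of probability densities and of nonzero sub-probability densities on $\R$ with $\int p^{\alpha+\beta}<\infty$. A family of densities is \emph{overlapping} if $\inner{p,q}_{\alpha,\beta}>0$ for all its members $p,q$. On such a family \eqref{eqn:gab} is finite even for $\psi=\ln$.

\begin{definition}\label{defn:rep}
The divergence $\dGAB$ is \emph{$(\alpha',\beta')$-representable} on a class $\Dcal$ if, for every finite overlapping $S\subset\Dcal$, there are nonnegative functions $R_p$, $p\in S$, on some measure space such that
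\begin{equation}\label{eqn:rep}
\dGAB(p,q)=\dAB^{(\alpha',\beta')}(R_p,R_q)\qquad\text{for all }p,q\in S .
\end{equation}
\end{definition}

This is a weak requirement. The measure space and the map $p\mapsto R_p$ may change with $S$, and the map need not be linear or preserve total mass.

There is one evident source of examples. Suppose that
\begin{equation}\label{eqn:series}
\psi(x)=a_0+\sum_{k\geq1}a_kx^k,\qquad a_k\geq0\ \text{ for }k\geq1 .
\end{equation}
Give the disjoint union of the spaces $\R^k$, $k\geq1$, the measure that equals $a_k$ times Lebesgue measure on $\R^k$, and set
\begin{equation}\label{eqn:sample}
R_p(x_1,\dots,x_k)=p(x_1)\cdots p(x_k).
\end{equation}
Then $\inner{R_p,R_q}_{\alpha,\beta}=\psi(\inner{p,q}_{\alpha,\beta})-a_0$, so \eqref{eqn:rep} holds with $(\alpha',\beta')=(\alpha,\beta)$. When the $a_k$ are probabilities, \eqref{eqn:sample} is the likelihood of a sample of random size.

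\subsection{Connection to other characterization results}

When $\alpha=\beta$, the AB divergence is a squared Hilbert space distance, and representability is a question about conditionally positive definite kernels. This case of Theorem~\ref{thm:char} is a version of the theorem of \citet{schoenberg1942} (see also \citealp{vasudeva1979}), and we claim no novelty for it. Recently, \citet{bouthat2026} settled the corresponding positivity problem for matrices of a fixed size with positive entries. These results do not apply when $\alpha\neq\beta$. The kernel $x^\lambda y^{\lb}$ is then not positive definite even after symmetrization, because $(x^\lambda y^{\lb}+y^\lambda x^{\lb})/2>\sqrt{xy}$ for distinct $x,y>0$. Section~\ref{sec:other} gives an example in which an asymmetric AB divergence does produce a negative Taylor coefficient.

Theorem~\ref{thm:rigid} is closest to work on recovering an experiment from its divergences. \citet{galke2023} proved that two binary experiments are equivalent if their R\'enyi divergences are finite and agree on an open interval of orders. We use a single order and the whole family of densities, and we do not assume that the values match those of any given experiment. Maps preserving one divergence have also been studied on spaces of matrices, typically as bijections of a fixed space \citep[e.g.,][]{chen2017}. Here the target space is arbitrary, the map need not be surjective, and the divergence is preserved only up to an unknown function.

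\section{Theoretical analysis of representability}\label{sec:theory}

\subsection{Characterization of the representable GAB divergences}

Our first result says that \eqref{eqn:series} lists all the examples.

\begin{theorem}\label{thm:char}
Let $\alpha,\beta>0$ and let $\psi$ be continuous on $(0,\infty)$.
\begin{enumerate}
\item If $\alpha+\beta\neq1$, then $\dGAB$ is $(\alpha,\beta)$-representable on $\Dcal_1$, or on $\Dcal_{\leq1}$, if and only if $\psi$ has the form \eqref{eqn:series} on $(0,\infty)$.
\item If $\alpha+\beta=1$, then $\dGAB$ is $(\alpha,\beta)$-representable on $\Dcal_{\leq1}$ if and only if $\psi$ has the form \eqref{eqn:series} on $(0,1]$. The same holds on $\Dcal_1$, provided that $\alpha=\beta$ or $\psi\in C^2((0,1])$.
\end{enumerate}
In each case, the single map \eqref{eqn:sample} then represents the whole class.
\end{theorem}

Positive hyperparameters are the natural setting for this question. If both are negative, no density on $\R$ has $\int p^{\alpha+\beta}<\infty$. If both vanish, the limiting GAB divergence is $\psi'(1)$ times the AB divergence. The remaining cases are covered by the next observation.

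\begin{proposition}\label{prop:universal}
Let $\alpha'\beta'\leq0$ and $(\alpha',\beta')\neq(0,0)$. Every real square matrix with zero diagonal and positive off-diagonal entries has the form $(\dAB^{(\alpha',\beta')}(R_i,R_j))_{i,j}$ for positive functions $R_i$ on a finite measure space.
\end{proposition}

Thus, for $\alpha\beta\leq0$, every GAB divergence is an AB divergence on each finite family whose distinct members have finite positive divergences.

\subsection{Uniqueness of the representation}

The asymmetric case of Theorem~\ref{thm:char} is deduced from the following statement about statistical experiments, which is the main result of the paper. We write $Q_1$ for the distribution indexed by the uniform density.

\begin{theorem}[One R\'enyi divergence characterizes independent sampling]\label{thm:rigid}
Let $\lambda\in(0,1)\setminus\{1/2\}$ and $\psi\in C^2((0,1])$. Let $(Q_u)_{u\in\Pcal}$ be probability measures on any measurable space such that
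\begin{equation}\label{eqn:affinity}
H_\lambda(Q_u,Q_v)=\psi(H_\lambda(u,v))\qquad\text{whenever }H_\lambda(u,v)>0 .
\end{equation}
Then $\psi(x)=\sum_{k\geq0}a_kx^k$ is a probability generating function. Moreover, there is a statistic $\Xi$, whose values are finite multisets of points of $[0,1)$, such that
\begin{equation}\label{eqn:likelihood}
\dd Q_u=\prod_{x\in\Xi}u(x)\,\dd Q_1\qquad\text{for every }u\in\Pcal .
\end{equation}
Under $Q_u$, the multiset $\Xi$ has $k$ points with probability $a_k$, and given its size it is an i.i.d.\ sample from $u$. In particular, $\Xi$ is sufficient and the experiment is equivalent to this sample.
\end{theorem}

The hypothesis mentions neither observations nor independence, and it assumes no regularity of $u\mapsto Q_u$. The proof has to find the sample points inside an abstract sample space. For $\lambda<1/2$, it does so by means of the function
\begin{equation}\label{eqn:g}
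g(x)=(1-2\lambda)x+\lambda x^\lambda-\lb x^{\lb}=\lb\,\delta_\lambda(1,x)-\lambda\,\delta_\lambda(x,1),
\end{equation}
which measures the asymmetry of the divergence. It is nonnegative and vanishes only at $0$ and $1$. If an interval of mass $\epsilon$ is deleted from $u$, the divergence is of order $\epsilon$, but \eqref{eqn:affinity} makes the mean of $g$ at the likelihood ratio $O(\epsilon^2)$. That ratio is therefore nearly $0$ or nearly $1$. The event that it is nearly $0$ plays the role of ``a sample point lies in the interval''. We show that the resulting counts do not depend on $u$ and attain the Cram\'er--Rao bound. As in \citet{wijsman1973}, attainment forces an exponential family, which here is \eqref{eqn:likelihood}.

The exclusion of $\lambda=1/2$ is necessary. Consider the white noise model
\begin{equation*}
\dd Y(t)=\sqrt{u(t)}\dd t+\tfrac12n^{-1/2}\dd B(t),\qquad 0\leq t\leq1,
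\end{equation*}
of \citet{nussbaum1996}, where $B$ is a Brownian motion. It satisfies \eqref{eqn:affinity} with $\lambda=1/2$ and $\psi(x)=e^{n(x-1)}$, exactly as a sample of Poisson size with mean $n$ does. The two experiments are not equivalent, since the Gaussian laws are mutually absolutely continuous and the laws of the sample are not.

\subsection{Representations with other hyperparameters}\label{sec:other}

Changing the hyperparameters can enlarge the representable class. Take $\alpha=\beta=1/2$, let $\xi$ be an isonormal Gaussian process on $L_2(\R)$, and let
\begin{equation*}
f(x)=x^4-7x^2+13=\mathrm{He}_4(x)-\mathrm{He}_2(x)+9>0,
\end{equation*}
where $\mathrm{He}_k$ are the Hermite polynomials. The standard Gaussian means of $f^2$, $f^2\mathrm{He}_2$ and $f^2\mathrm{He}_4$ are $107$, $116$ and $1800$. For $p,q\in\Dcal_1$ with $\rho=\int\sqrt{pq}$, Mehler's formula therefore gives
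\begin{equation*}
\E\big[f(\xi(\sqrt p))\,f(\xi(\sqrt q))^2\big]=963-116\rho^2+1800\rho^4 .
\end{equation*}
Hence $R_p=2f(\xi(\sqrt p))$ is a $(1,2)$-representation on $\Dcal_1$ for $\psi(x)=1800x^4-116x^2$. So the signs of the coefficients can be lost. Analyticity cannot.

\begin{theorem}\label{thm:analytic}
Let $\alpha,\beta>0$, let $\psi$ be continuous on $(0,\infty)$, and suppose that $\dGAB$ is $(\alpha',\beta')$-representable on $\Dcal_1$ for some $\alpha',\beta'>0$.
\begin{enumerate}
\item If $\alpha+\beta\neq1$, then $\psi$ is the restriction of an entire function.
\item If $\alpha+\beta=1$, then $\psi|_{(0,1)}$ extends holomorphically to a neighbourhood of $[0,1)$.
\end{enumerate}
\end{theorem}

The proof averages the divergence over correlated random histograms and continues the correlation to complex values. The use of a holomorphic semigroup on a product space for such a purpose follows \citet{pisier1982}.

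\section{Application to the existing divergence families}\label{sec:appl}

Table~\ref{tab:families} lists the generating functions behind the named families in \citet{roy2025}, together with the one they construct from the normal distribution function $\Phi$. For each of them, Theorems~\ref{thm:char} and~\ref{thm:analytic} decide whether a representation with positive hyperparameters exists. In the last row, $\psi$ is positive but is $o(x^k)$ at the origin for every $k$.

\begin{table}[ht]
\centering
\caption{Representability on $\Dcal_1$ by some AB divergence with $\alpha',\beta'>0$, when $\alpha,\beta>0$.}
\label{tab:families}
\small
\begin{tabular}{llll}
\toprule
\textbf{Family} & $\psi(x)$ & \textbf{Representable} & \textbf{Reason}\\
\midrule
J2, integer $\phi\geq1$ & $x^\phi/\phi$ & Yes & $\phi$ observations\\
J2, other $\phi>0$ & $x^\phi/\phi$ & No & not analytic at $0$\\
Logarithmic, $\gamma$, R\'enyi & $\ln x$ & No & not analytic at $0$\\
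Bridge ($\beta=1$, $0<c<1$) & $\ln(c+(1-c)x)$ & No & not entire\\
Normal generator & $\int_{-\infty}^{\ln x}\Phi(t)\dd t$ & No & not analytic at $0$\\
\bottomrule
\end{tabular}
\end{table}

For a generating function of the form \eqref{eqn:series}, the minimum GAB divergence functional is a minimum AB divergence functional applied to tuples of observations. In particular, the quadratic generator in the illustrations of \citet{roy2025} gives the density power divergence for pairs. No such reduction exists for the logarithm, or for the hybrid concave-convex generators that they propose, since every function \eqref{eqn:series} is convex.

Theorem~\ref{thm:rigid} also has a consequence for the R\'enyi divergence itself. Suppose that $u\mapsto Q_u$ multiplies the divergence of one order $\lambda\in(0,1)\setminus\{1/2\}$ by a constant $\phi>0$. Then \eqref{eqn:affinity} holds with $\psi(x)=x^\phi$, so $\phi$ is an integer and the experiment is equivalent to $\phi$ independent observations. For $\phi=1$, a map that preserves this one divergence is automatically affine and preserves every $f$-divergence.

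\section{Conclusion}\label{sec:conclusion}

With its positive hyperparameters held fixed, a GAB divergence is a re-encoded AB divergence only when it comes from repeated sampling. Each named family is either of this kind or differs from every AB divergence with positive hyperparameters, whatever re-encoding is used.

Two questions remain. Theorem~\ref{thm:analytic} is only a necessary condition, and we have not determined the exact class of generating functions when the hyperparameters may change. We also do not know whether the $C^2$ assumption in Theorem~\ref{thm:rigid} can be weakened to cover sample sizes of infinite variance.

\appendix

\section{Technical Results and Proofs}\label{appendix:proofs}

We use two classical theorems.
\begin{itemize}
\item \emph{Bernstein's theorem} \citep[Chapter IV]{widder1941}. A continuous function on $(0,r)$ whose forward differences of all orders $k\geq0$ are nonnegative is the sum, on $(0,r)$, of a power series about $0$ with nonnegative coefficients.
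\item \emph{Stein's theorem} \citep[Chapter III, Theorem 1 and its proof]{stein1970}. For $1<p<\infty$, a symmetric Markov semigroup extends holomorphically to the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$, and the extension consists of contractions of $L_p$.
\end{itemize}

\subsection{Asymmetry Lemma}

Fix $\lambda\in(0,1/2)$ and let $g$ be as in \eqref{eqn:g}. The arithmetic-geometric mean inequality for $x$ and $x^\lambda$, with weights $(1-2\lambda)/\lb$ and $\lambda/\lb$, shows that $g(x)>0$ for $x\notin\{0,1\}$. Define
\begin{equation*}
c=\tfrac12g''(1)=\tfrac12\lambda\lb(1-2\lambda),\qquad \iota(x)=\ind{\{x<1/2\}},\qquad w(x)=\operatorname{sgn}(x-1)\sqrt{g(x)/c}\;\ind{\{x\geq1/2\}},
\end{equation*}
and let $e_s(x)=1-x^s-\iota(x)+s\,w(x)$.

\begin{lemma}\label{lem:pointwise}
There is a constant $C=C(\lambda)$ such that, for all $x,y\geq0$,
\begin{gather}
|e_\lambda(x)|+|e_{\lb}(x)|+|e_{\lb}(x)|^{1/\lb}+|1-x^\lambda-\iota(x)|^{1/\lambda}\leq Cg(x),\label{eqn:E1}\\
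\iota(x)\iota(y)\leq(1-x^\lambda)(1-y^{\lb})+C\big[\iota(x)|w(y)|+\iota(y)|w(x)|+g(x)+g(y)\big].\label{eqn:E2}
\end{gather}
\end{lemma}

\begin{proof}
Up to constant factors, $g(x)$ equals $x^\lambda$ on $[0,1/2]$ and $\min\{|x-1|^2,|x-1|\}$ on $[1/2,\infty)$. Also, $w(x)=x-1+O((x-1)^2)$ near $1$ and $w(x)=O(\sqrt x)$ at infinity. Since $\lambda<1/2<\lb$, each term on the left of \eqref{eqn:E1} is $O(x^\lambda)$ on $[0,1/2)$, is $O((x-1)^2)$ near $1$, and is $O(x)$ at infinity. This proves \eqref{eqn:E1}.

For \eqref{eqn:E2}, put $\Pi=(1-x^\lambda)(1-y^{\lb})$. If $x,y<1/2$, then $\Pi\geq1-x^\lambda-y^\lambda$. If $x<1/2\leq y$, then $|\Pi|\leq|1-y^{\lb}|\leq|w(y)|+|e_{\lb}(y)|$, and the case $y<1/2\leq x$ is analogous. If $x,y\geq1/2$ and $m=\max\{|x-1|,|y-1|\}$, then $|\Pi|=O(\min\{m^2,m\})$ because $\lambda+\lb=1$. In each case \eqref{eqn:E2} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

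Since $H_\lambda(u,v)=H_{\lb}(v,u)$, we may assume that $\lambda<1/2$. Write $H=H_\lambda$. Taking $u=v$ gives $\psi(1)=1$. Put
\begin{equation*}
m_1=\psi'(1),\qquad m_2=\psi''(1),\qquad \nu=m_1+m_2 .
\end{equation*}
By \eqref{eqn:young} and \eqref{eqn:affinity}, the map $u\mapsto Q_u$ is Lipschitz for the Hellinger distance. Choose $u^{(1)},u^{(2)},\ldots\in\Scal_+$ that are Hellinger dense in $\Pcal$. Then $\mu=\sum_i2^{-i}Q_{u^{(i)}}$ dominates every $Q_u$. Let $T_u=\dd Q_u/\dd\mu$, and let $\E_u$ and $\norm{\cdot}_u$ denote the expectation and the $L_2$-norm under $Q_u$.

\medskip
\noindent\textbf{Step 1: Deleting one interval.} Let $u\in\Scal$, and let $J$ be a dyadic interval of small mass $\epsilon=u(J):=\int_Ju$. Put $u^J=u\ind{J^c}/(1-\epsilon)$. Define $X_{u,J}=T_{u^J}/T_u$ on $\{T_u>0\}$ and $X_{u,J}=1$ elsewhere, and set
\begin{equation*}
I_{u,J}=\iota(X_{u,J}),\qquad W_{u,J}=w(X_{u,J}).
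\end{equation*}
We have $H(u,u^J)=(1-\epsilon)^\lambda$ and $H(u^J,u)=(1-\epsilon)^{\lb}$. Hence $\E_uX_{u,J}^s=\psi((1-\epsilon)^{1-s})$ for $s\in\{\lambda,\lb\}$, while $\E_uX_{u,J}=1-Q_{u^J}(T_u=0)$. Using $\psi(e^{-\tau})=1-m_1\tau+\nu\tau^2/2+o(\tau^2)$, we obtain
\begin{equation}\label{eqn:defect}
\begin{split}
\E_ug(X_{u,J})+(1-2\lambda)Q_{u^J}(T_u=0)
&=1-2\lambda+\lambda\psi((1-\epsilon)^{\lb})-\lb\psi((1-\epsilon)^\lambda)\\
&=c\nu\epsilon^2+o(\epsilon^2).
\end{split}
\end{equation}
Both terms on the left are nonnegative, so each is $O(\epsilon^2)$, and
\begin{equation}\label{eqn:W}
\norm{W_{u,J}}_u^2\leq\nu\epsilon^2+o(\epsilon^2).
\end{equation}
We now apply \eqref{eqn:E1} on $\{T_u>0\}$ and the bound on $Q_{u^J}(T_u=0)$ on its complement. This gives
\begin{align}
T_u^\lambda-T_{u^J}^\lambda&=I_{u,J}T_u^\lambda+O(\epsilon^{2\lambda})&&\text{in }L_{1/\lambda}(\mu),\label{eqn:L1}\\
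T_u^{\lb}-T_{u^J}^{\lb}&=(I_{u,J}-\lb W_{u,J})T_u^{\lb}+O(\epsilon^{2\lb})&&\text{in }L_{1/\lb}(\mu),\label{eqn:L2}
\end{align}
as well as $\E_uI_{u,J}=\E_u(1-X_{u,J}^\lambda)+\lambda\E_uW_{u,J}+O(\epsilon^2)=O(\epsilon)$. All these error bounds depend on $u$ and $J$ only through $\epsilon$. Since $1/\lb<2$, we also have
\begin{equation}\label{eqn:holder}
\Vert fT_u^{\lb}\Vert_{L_{1/\lb}(\mu)}\leq\norm{f}_u\qquad\text{for all }f\in L_2(Q_u).
\end{equation}

\medskip
\noindent\textbf{Step 2: Deleting the same interval from two densities.} Fix $u,v\in\Scal$ with $H(u,v)>0$. We claim that, uniformly over dyadic intervals as their length $|J|$ tends to $0$,
\begin{equation}\label{eqn:palm}
\int I_{u,J}I_{v,J}\,T_u^\lambda T_v^{\lb}\dd\mu=\psi'(H(u,v))\int_Ju^\lambda v^{\lb}+o(|J|).
\end{equation}
Consider $\int(T_u^\lambda-T_{u^J}^\lambda)(T_v^{\lb}-T_{v^J}^{\lb})\dd\mu$. By Step~1, the first factor is $I_{u,J}T_u^\lambda$, of $L_{1/\lambda}$-norm $O(|J|^\lambda)$, plus an error of norm $O(|J|^{2\lambda})$. The second factor is $I_{v,J}T_v^{\lb}$, of $L_{1/\lb}$-norm $O(|J|^{\lb})$, plus an error of norm $O(|J|)$. By H\"older's inequality, the integral differs from the left side of \eqref{eqn:palm} by $O(|J|^{1+\lambda})$. By \eqref{eqn:affinity}, the same integral equals
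\begin{equation*}
\psi(H(u,v))-\psi(aH')-\psi(bH')+\psi(abH'),
\end{equation*}
where $H'=H(u,v)-\int_Ju^\lambda v^{\lb}$, $a=(1-u(J))^{-\lambda}$ and $b=(1-v(J))^{-\lb}$. As $a+b-ab=1+O(|J|^2)$, a first-order expansion of $\psi$ proves \eqref{eqn:palm}.

\medskip
\noindent\textbf{Step 3: Construction of the counts.} For $u\in\Scal_+$ and a dyadic set $A$, let
\begin{equation*}
N_{u,n}(A)=\sum_{J\in\Jcal_n,\ J\subset A}I_{u,J}.
\end{equation*}
Here and below, we omit $A$ when $A=[0,1)$. By \eqref{eqn:palm} with $v=u$, we have $\E_uN_{u,n}(A)\to m_1u(A)$. For distinct $J,K\in\Jcal_n$ of masses $\epsilon$ and $\epsilon'$,
\begin{multline*}
\E_u(1-X_{u,J}^\lambda)(1-X_{u,K}^{\lb})\\
\leq1-\psi((1-\epsilon)^{\lb})-\psi((1-\epsilon')^\lambda)+\psi\left(\frac{1-\epsilon-\epsilon'}{(1-\epsilon)^\lambda(1-\epsilon')^{\lb}}\right)=O(4^{-n}),
\end{multline*}
because the first-order terms cancel. Now sum \eqref{eqn:E2} over all such pairs. By \eqref{eqn:defect} the terms involving $g$ contribute $O(1)$, and by \eqref{eqn:W} we have $\sum_K\norm{W_{u,K}}_u=O(1)$. Therefore
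\begin{equation*}
\norm{N_{u,n}}_u^2\leq O(1)+O(1)\norm{N_{u,n}}_u,
\end{equation*}
so $N_{u,n}$ is bounded in $L_2(Q_u)$. Fix a free ultrafilter $\Ucal$ on the positive integers, and let $N_u(A)$ be the weak limit of $N_{u,n}(A)$ in $L_2(Q_u)$ along $\Ucal$. It is nonnegative and finitely additive in $A$, and $\E_uN_u(A)=m_1u(A)$.

\medskip
\noindent\textbf{Step 4: Second moments of the counts.} We show that, for $u\in\Scal_+$ and dyadic sets $A,B$,
\begin{gather}
\E_u[N_u(A)N_u(B)]=m_1u(A\cap B)+m_2u(A)u(B),\label{eqn:second}\\
\max_{K\in\Jcal_n}\norm{W_{u,K}/u(K)-N_u}_u\to0\qquad\text{as }n\to\infty.\label{eqn:drift}
\end{gather}
Let $K$ be a dyadic interval of small mass $\epsilon=u(K)$ that is contained in $A$ or disjoint from it, and put $\chi=1$ or $\chi=0$ accordingly. Let $v=u^K$ and $Y_J=X_{u,K}I_{v,J}$. For a function $F$ on $[0,\infty)$, define
\begin{equation*}
M_n(F)=\sum_{J\in\Jcal_n,\ J\subset A}\E_u[I_{u,J}F(Y_J)].
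\end{equation*}
Put $\zeta=m_1\chi+m_2u(A)$ and
\begin{equation}\label{eqn:bs}
b_s=\psi'((1-\epsilon)^{1-s})\,\frac{u(A)-\chi\epsilon}{(1-\epsilon)^{s}}=m_1u(A)-\epsilon\zeta+s\epsilon\nu u(A)+o(\epsilon).
\end{equation}
Keep $K$ fixed and let $n\to\infty$. Then $M_n(1)\to m_1u(A)$. Applying \eqref{eqn:palm} to the pairs $(v,u)$ and $(u,v)$ gives $M_n(y^s)\to b_s$ for $s\in\{\lambda,\lb\}$. Applying it to $(v,v)$ gives
\begin{equation*}
M_n(y)\leq\sum_{J\in\Jcal_n,\ J\subset A}\E_vI_{v,J}\to m_1v(A)=b_1 .
\end{equation*}
Consequently,
\begin{equation*}
\limsup_nM_n(g)\leq(1-2\lambda)b_1+\lambda b_\lambda-\lb b_{\lb}=o(\epsilon),
\end{equation*}
since this linear combination annihilates affine functions of $s$. By \eqref{eqn:E1} and \eqref{eqn:bs},
\begin{equation*}
\limsup_n\big|M_n(\iota)-sM_n(w)-\epsilon\zeta+s\epsilon\nu u(A)\big|=o(\epsilon)\qquad\text{for }s\in\{\lambda,\lb\}.
\end{equation*}
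As $\lambda\neq\lb$, all limit points of $M_n(\iota)$ are $\epsilon\zeta+o(\epsilon)$, and all limit points of $M_n(w)$ are $\epsilon\nu u(A)+o(\epsilon)$. These errors are uniform in $K$.

Now $Y_J$ equals $X_{u,K}$ or $0$. Hence $\iota(Y_J)\geq I_{u,K}$ and $w(Y_J)\leq W_{u,K}^+$, where $W^+$ and $W^-$ denote the positive and negative parts of $W$. Passing to the limit along $\Ucal$, with $A=[0,1)$ for the second inequality, we get
\begin{equation}\label{eqn:two-ineq}
\E_u[N_u(A)I_{u,K}]\leq\epsilon\zeta+o(\epsilon),\qquad \E_u[N_uW_{u,K}^+]\geq\epsilon\nu-o(\epsilon).
\end{equation}
Sum the first inequality over the $K\in\Jcal_n$ contained in $B$ and pass to the limit along $\Ucal$ again. This proves ``$\leq$'' in \eqref{eqn:second}, and in particular $\norm{N_u}_u^2\leq\nu$. The second inequality and \eqref{eqn:W} give
\begin{equation*}
\Vert W_{u,K}^+/\epsilon-N_u\Vert_u^2+\Vert W_{u,K}^-/\epsilon\Vert_u^2\leq\norm{N_u}_u^2-\nu+o(1).
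\end{equation*}
Thus $\norm{N_u}_u^2=\nu$, and \eqref{eqn:drift} holds. Finally, the four inequalities ``$\leq$'' in \eqref{eqn:second}, for $A$ or $A^c$ and $B$ or $B^c$, add up to the equality $\norm{N_u}_u^2=\nu$. So each of them is an equality.

\medskip
\noindent\textbf{Step 5: The counts do not depend on the density.} Let $u,v\in\Scal_+$ and $z=H(v,u)$. Multiply \eqref{eqn:L2} by $T_v^\lambda$, integrate, and sum over $J\in\Jcal_n$. By \eqref{eqn:affinity}, the left side is
\begin{equation*}
\sum_{J\in\Jcal_n}\left[\psi(z)-\psi\left(\frac{z-\int_Jv^\lambda u^{\lb}}{(1-u(J))^{\lb}}\right)\right]\longrightarrow\psi'(z)(z-\lb z)=\lambda z\psi'(z).
\end{equation*}
On the right side, the total error is $O(2^{n(1-2\lb)})$, which tends to $0$. By \eqref{eqn:drift}, $\sum_JW_{u,J}\to N_u$ in $L_2(Q_u)$. By \eqref{eqn:holder}, the functional $f\mapsto\int fT_v^\lambda T_u^{\lb}\dd\mu$ is bounded on $L_2(Q_u)$. The right side therefore tends along $\Ucal$ to $(1-\lb)\int N_uT_v^\lambda T_u^{\lb}\dd\mu$. Dividing by $\lambda$ and comparing with \eqref{eqn:palm}, we find
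\begin{equation*}
\lim_{\Ucal}\sum_{J\in\Jcal_n}\int I_{u,J}T_v^\lambda T_u^{\lb}\dd\mu=z\psi'(z)=\lim_{n}\sum_{J\in\Jcal_n}\int I_{u,J}I_{v,J}T_v^\lambda T_u^{\lb}\dd\mu .
\end{equation*}
Hence $\sum_J\int I_{u,J}(1-I_{v,J})\min(T_u,T_v)\dd\mu\to0$ along $\Ucal$. The same holds with $u$ and $v$ exchanged, and so
\begin{equation*}
\lim_{\Ucal}\int|N_{u,n}(A)-N_{v,n}(A)|\min(T_u,T_v)\dd\mu=0 .
\end{equation*}
It follows that $N_u(A)=N_v(A)$ almost everywhere on $\{T_uT_v>0\}$.

The countably many sets $\{T_{u^{(i)}}>0\}$ cover the sample space up to a $\mu$-null set. We may therefore define finite nonnegative statistics $N(A)$, additive in $A$, that agree with $N_u(A)$ almost surely under every $Q_u$, $u\in\Scal_+$. Extend $N$ linearly to step functions $h$. Steps~3 and~4 give
\begin{equation}\label{eqn:moments}
\E_uN(h)=m_1\int hu,\qquad \E_u[N(h)^2]=m_1\int h^2u+m_2\Big(\int hu\Big)^2\qquad(u\in\Scal_+).
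\end{equation}

\medskip
\noindent\textbf{Step 6: Equality in the Cram\'er--Rao bound.} Fix a step function $h$, and put
\begin{equation*}
u_t=\frac{e^{th}}{\int e^{th}},\qquad h_t=\partial_t\ln u_t=h-\int hu_t,\qquad \Ical_t=m_1\int h_t^2u_t,\qquad \varphi_t=\sqrt{T_{u_t}}.
\end{equation*}
The curve $\varphi_t$ is locally Lipschitz in the Hilbert space $L_2(\mu)$. It is thus differentiable for almost every $t$ and is the integral of its derivative $\dot\varphi_t$. Fix a point $t$ of differentiability. Since every $\varphi_{t+s}$ is nonnegative, $\dot\varphi_t=0$ on $\{\varphi_t=0\}$.

On $\{\varphi_t>0\}$, we have $s^{-2}\delta_\lambda(\varphi_t^2,\varphi_{t+s}^2)\to2\lambda\lb\dot\varphi_t^2$ almost everywhere along some sequence $s\to0$. On the other hand,
\begin{equation*}
\int\delta_\lambda(\varphi_t^2,\varphi_{t+s}^2)\dd\mu=1-\psi(H(u_t,u_{t+s}))=\tfrac12\lambda\lb\,\Ical_ts^2+o(s^2).
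\end{equation*}
Fatou's lemma gives $4\int\dot\varphi_t^2\dd\mu\leq\Ical_t$.

By \eqref{eqn:moments}, $\int N(h_t)^2\varphi_t^2\dd\mu=\Ical_t$, and $N(h_t)\varphi_{t+s}$ stays bounded in $L_2(\mu)$ as $s\to0$. It converges to $N(h_t)\varphi_t$ in measure, hence weakly. Letting $s\to0$ in the identity
\begin{equation*}
\int\frac{\varphi_{t+s}-\varphi_t}{s}\,N(h_t)(\varphi_{t+s}+\varphi_t)\dd\mu=m_1\int h_t\,\frac{u_{t+s}-u_t}{s}
\end{equation*}
gives $2\int\dot\varphi_tN(h_t)\varphi_t\dd\mu=\Ical_t$. Altogether,
\begin{equation*}
\int\big(2\dot\varphi_t-N(h_t)\varphi_t\big)^2\dd\mu\leq\Ical_t-2\Ical_t+\Ical_t=0 .
\end{equation*}
On each set $\{N([0,1))\leq k\}$, the equation $2\dot\varphi_t=N(h_t)\varphi_t$ is linear with bounded coefficients. Solving it on these sets gives $\varphi_t^2=\varphi_0^2\exp N(\ln u_t)$. Taking $h=\ln u$ and $t=1$, we obtain
\begin{equation}\label{eqn:expfam}
T_u=T_1\exp N(\ln u)\qquad\text{for all }u\in\Scal_+ .
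\end{equation}

\medskip
\noindent\textbf{Step 7: Identification of the sample.} Let $f$ be a step function with $0<f\leq1$, constant on the members of $\Jcal_n$, and let $z=\int f$. Let $\sigma$ equal $1$ and $-1$ on the two halves of each member of $\Jcal_n$. Choose $\theta\geq0$ with $\cosh(\lb\theta)^{-\lambda}\cosh(\lambda\theta)^{-\lb}=z$. Then
\begin{equation*}
u=\frac{f\,e^{\lb\theta\sigma}}{z\cosh(\lb\theta)},\qquad v=\frac{f\,e^{-\lambda\theta\sigma}}{z\cosh(\lambda\theta)}
\end{equation*}
belong to $\Scal_+$ and satisfy $u^\lambda v^{\lb}=f$. Hence \eqref{eqn:affinity} and \eqref{eqn:expfam} give
\begin{equation}\label{eqn:pgfl}
\E_1\exp N(\ln f)=\psi\Big(\int f\Big).
\end{equation}
Letting $f$ decrease to $\ind{B}$ shows that $Q_1(N(B^c)=0)=\psi(|B|)$ for every nonempty dyadic set $B$.

We now use inclusion-exclusion, as in the theory of capacities \citep{choquet1954}. Let $B,J_1,\dots,J_k$ be disjoint dyadic sets with $|B|=x>0$ and $|J_i|=d$. Then $\sum_j(-1)^{k-j}\binom kj\psi(x+jd)$ is the probability that $N$ vanishes outside their union and is positive on each $J_i$. By continuity, all forward differences of $\psi$ are nonnegative. Bernstein's theorem and $\psi(1)=1$ show that $\psi(x)=\sum_ka_kx^k$ is a probability generating function.

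Consider a uniform sample whose size has the law $(a_k)$. By \eqref{eqn:pgfl}, its counts in the dyadic intervals have the same joint Laplace transforms as the variables $N(J)$ under $Q_1$, and hence the same joint law. A finite multiset is a measurable function of its counts. So the $N(J)$ are almost surely the counts of a statistic $\Xi$ that has the law of this sample. Now \eqref{eqn:expfam} is \eqref{eqn:likelihood} for $u\in\Scal_+$. Both sides of \eqref{eqn:likelihood} are continuous in $u$ for total variation, the right side because
\begin{equation*}
\sum_ka_k\Vert u^{\otimes k}-v^{\otimes k}\Vert_{L_1}\leq m_1\norm{u-v}_{L_1}.
\end{equation*}
Thus \eqref{eqn:likelihood} holds on $\Pcal$. It gives the law of $\Xi$ under $Q_u$ and, by factorization, its sufficiency. \qed

\subsection{Reduction Lemmas}

For a finite set $S$ and $\kappa\in(0,1)$, let $\Ccal_\kappa(S)$ be the closed convex cone generated by the matrices $(\delta_\kappa(T(i),T(j)))_{i,j\in S}$ with $T:S\to[0,\infty)$. By \eqref{eqn:ab}, every finite-valued matrix of $(\alpha',\beta')$-divergences with $\alpha',\beta'>0$ belongs to this cone for $\kappa=\alpha'/(\alpha'+\beta')$.

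When $\alpha+\beta\neq1$, call every $r>0$ \emph{admissible}. When $\alpha+\beta=1$, call $r=1$ admissible for $\Dcal_1$, and every $r\in(0,1]$ admissible for $\Dcal_{\leq1}$. Put
\begin{equation*}
D_r(u,v)=\psi(r)-\psi(rH_\lambda(u,v))\qquad(u,v\in\Scal_+).
\end{equation*}

\begin{lemma}\label{lem:transfer}
Suppose that $\dGAB$ is $(\alpha',\beta')$-representable on $\Dcal_1$ or $\Dcal_{\leq1}$, where $\alpha',\beta'>0$. If $r$ is admissible and $S\subset\Scal_+$ is finite, then $D_r\in\Ccal_\kappa(S)$.
\end{lemma}

\begin{proof}
Let $\gamma=\alpha+\beta$. If $\gamma=1$, then $D_r(u,v)=\alpha\beta\,\dGAB(ru,rv)$. If $\gamma\neq1$, put $p_u(x)=(r\,u(x/\ell)/\ell)^{1/\gamma}$ on $[0,\ell)$. Then $\inner{p_u,p_v}_{\alpha,\beta}=rH_\lambda(u,v)$. The mass of $p_u$ is $r^{1/\gamma}\ell^{1-1/\gamma}\int u^{1/\gamma}$, and we choose $\ell$ so that it is less than $1$ for all $u\in S$. Spread the missing mass uniformly over $[-\ell',0)$ to obtain members of $\Dcal_1$. This changes each inner product by at most $(\ell')^{1-\gamma}$, which can be made arbitrarily small. The claim follows because $\psi$ is continuous and the cone is closed.
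\end{proof}

The next lemma uses two standard devices, Poissonization and the compactness of experiments; see \citet{lecam1986}.

\begin{lemma}\label{lem:poisson}
Suppose that $D_r\in\Ccal_\lambda(S)$ for all finite $S\subset\Scal_+$. For each $t>0$ there are probability measures $(Q_u)_{u\in\Pcal}$ that satisfy \eqref{eqn:affinity} with $\psi$ replaced by $\psi_t(x)=\exp\{t(\psi(rx)-\psi(r))\}$.
\end{lemma}

\begin{proof}
Poisson laws with means $x$ and $y$ have affinity $e^{-\delta_\lambda(x,y)}$, and affinities multiply under products. Let $u^{(1)},u^{(2)},\ldots\in\Scal_+$ be Hellinger dense in $\Pcal$. For each $n$, approximating $tD_r$ by a finite sum of generators of the cone gives products of Poisson laws $Q_{n,1},\dots,Q_{n,n}$ with
\begin{equation*}
\big|H_\lambda(Q_{n,i},Q_{n,j})-\psi_t(H_\lambda(u^{(i)},u^{(j)}))\big|\leq1/n\qquad(i,j\leq n).
\end{equation*}
Set $Q_{n,i}=Q_{n,1}$ for $i>n$, and let $\mu_n=\sum_i2^{-i}Q_{n,i}$. Under $\mu_n$, the sequence $(\dd Q_{n,i}/\dd\mu_n)_{i\geq1}$ takes values in the compact space $\prod_i[0,2^i]$. Let $\mu$ be a weak limit point of its laws. The coordinate functions $T_{u^{(i)}}$ are then probability densities with respect to $\mu$, and they have the required affinities. By \eqref{eqn:young} and the continuity of $\psi_t$ at $1$, the map $\sqrt{u^{(i)}}\mapsto\sqrt{T_{u^{(i)}}}$ is uniformly continuous in $L_2$. Its continuous extension to $\Pcal$ satisfies \eqref{eqn:affinity}.
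\end{proof}

\subsection{Proof of Theorem~\ref{thm:analytic}}

\begin{lemma}\label{lem:radius}
Suppose that $D_r\in\Ccal_\kappa(S)$ for all finite $S\subset\Scal_+$. Then $\psi$ is real analytic on $(0,r)$, and its Taylor series at $x_0\in(0,r)$ has radius at least $\rho_\kappa(r-x_0)$, where $\rho_\kappa=\exp(-\pi|\cot\pi\kappa|)$. If $\kappa=1/2$, then also $\psi^{(k)}\geq0$ on $(0,r)$ for all $k\geq1$.
\end{lemma}

\begin{proof}
Fix $\eta,\theta\in(0,1)$. Let $x=(x_J)_{J\in\Jcal_n}$ have independent coordinates, each equal to $1$ with probability $\theta$ and to $\eta$ otherwise. Denote its law by $\omega$. For $z\in\mathbb C$, let $P_z$ be the tensor product over the coordinates of the operators $f\mapsto zf+(1-z)\E f$. For a matrix $D$ indexed by the values of $x$, define the polynomial
\begin{equation*}
F_D(z)=\sum_{x,y}\omega(x)P_z(x,y)D(x,y).
\end{equation*}
It is unchanged when $D$ is transposed, so in estimating it we may assume that $\kappa\leq1/2$. The set $G=\{0\}\cup\{e^{-t}:|\arg t|<\pi\kappa\}$ is open and connected, and it contains $[0,1)$ and the disc $|z|<\rho_\kappa$. The operators $P_{e^{-t}}$, $t\geq0$, form a symmetric Markov semigroup. By Stein's theorem, $P_z$ is a contraction of $L_2(\omega)$ and of $L_{1/(1-\kappa)}(\omega)$ for $z\in G$.

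We claim that every $D$ in the cone $\Ccal_\kappa$ satisfies
\begin{equation}\label{eqn:bound}
|F_D(z)|\leq(7/\kappa)F_D(0)\qquad(z\in G).
\end{equation}
It suffices to consider $D(x,y)=\delta_\kappa(T(x),T(y))$ with $\E\sqrt T=1$. Put $Z=|\sqrt T-1|$ and $\sigma^2=\E Z^2$. Then \eqref{eqn:young} gives $F_D(0)\geq2\kappa\sigma^2$, and
\begin{equation*}
F_D(z)=\E\big[(T^\kappa-1)\cdot(\mathrm{Id}-P_z)(T^{1-\kappa}-1)\big].
\end{equation*}
Since $|T^\kappa-1|\leq\min(Z,Z^{2\kappa})$, the function $T^\kappa-1$ has norm at most $\sigma$ in $L_2$ and at most $\sigma^{2\kappa}$ in $L_{1/\kappa}$. Split $T^{1-\kappa}-1$ into its parts on $\{Z\leq1\}$ and on $\{Z>1\}$. They are bounded in modulus by $3Z$ and by $4Z^{2-2\kappa}$. Their norms are thus at most $3\sigma$ in $L_2$ and $4\sigma^{2-2\kappa}$ in $L_{1/(1-\kappa)}$, respectively. H\"older's inequality gives $|F_D(z)|\leq6\sigma^2+8\sigma^2$, which proves \eqref{eqn:bound}.

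Let $u_x\in\Scal_+$ be proportional to $\sum_Jx_J\ind{J}$, and let $F_n=F_D$ for $D(x,y)=D_r(u_x,u_y)$. For $\rho\in[0,1)$, the weights $\omega(x)P_\rho(x,y)$ form a probability distribution under which the pairs $(x_J,y_J)$ are i.i.d. By the law of large numbers, $H_\lambda(u_x,u_y)$ converges in probability to
\begin{equation*}
h+\rho(1-h),\qquad\text{where }h=\E[x_J^\lambda]\,\E[x_J^{\lb}]/\E[x_J].
\end{equation*}
As $H_\lambda(u_x,u_y)\in[\eta,1]$, it follows that $F_n(\rho)\to\psi(r)-\psi(rh+\rho r(1-h))$. By \eqref{eqn:bound} and Vitali's theorem, $F_n$ converges locally uniformly on $G$, so this limit extends holomorphically to $G$. The number $h$ tends to $1$ as $\eta\to1$ and to $\theta$ as $\eta\to0$, so it takes every value in $(0,1)$. This proves analyticity, and the choice $h=x_0/r$ gives the bound on the radius.

If $\kappa=1/2$, a generator of the cone has $F_D(z)=\sum_k(1-z^k)\E f_k^2$, where $f_k$ is the component of $\sqrt T$ on which $P_z$ acts as multiplication by $z^k$. So the Taylor coefficients of $-F_n$ of positive order are nonnegative. This passes to the limit and gives $\psi^{(k)}(rh)\geq0$ for $k\geq1$.
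\end{proof}

We now prove the theorem. By Lemma~\ref{lem:transfer}, Lemma~\ref{lem:radius} applies to every admissible $r$. If $\alpha+\beta\neq1$, let $r\to\infty$. Then $\psi$ is real analytic on $(0,\infty)$ and its Taylor series at $1$ has infinite radius, so $\psi$ agrees with an entire function. If $\alpha+\beta=1$, take $r=1$ and choose $x_0>0$ with $x_0<\rho_\kappa(1-x_0)$. The Taylor series at $x_0$ then continues $\psi$ across the origin. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

\noindent\textbf{Sufficiency part:} This is the construction \eqref{eqn:sample}. When $\alpha+\beta=1$, all inner products are at most $1$, so the series is needed only on $(0,1]$.

\medskip
\noindent\textbf{Necessary condition:} Let $r_*=\infty$ if $\alpha+\beta\neq1$, and $r_*=1$ otherwise. Lemmas~\ref{lem:transfer} and~\ref{lem:radius}, with $\kappa=\lambda$, show that $\psi$ is real analytic on $(0,r_*)$. It is enough to prove that $\psi^{(k)}\geq0$ there for all $k\geq1$. Indeed, Bernstein's theorem applied to $\psi'$ then gives \eqref{eqn:series} on $(0,r_*)$, and when $r_*=1$ the identity extends to $x=1$ by monotone convergence.

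If $\alpha=\beta$, the inequalities are part of Lemma~\ref{lem:radius}. Suppose that $\alpha\neq\beta$, and let $r$ be an admissible number for which $x\mapsto\psi(rx)$ belongs to $C^2((0,1])$. If $\alpha+\beta\neq1$, or if the class is $\Dcal_{\leq1}$, every $r<r_*$ qualifies by analyticity. In the remaining case, $r=1$ qualifies by assumption. By Lemma~\ref{lem:poisson} and Theorem~\ref{thm:rigid}, each $\psi_t$ is a probability generating function. Hence
\begin{equation*}
\psi(rx)-\psi(r)=\lim_{t\downarrow0}\frac{\psi_t(x)-1}{t}
\end{equation*}
has nonnegative forward differences of all orders $k\geq1$ on $(0,1]$. Thus $\psi^{(k)}\geq0$ on $(0,r)$, and therefore on $(0,r_*)$. \qed

\subsection{Proof of Proposition~\ref{prop:universal}}

Exchanging $\alpha'$ and $\beta'$ transposes the matrix of divergences, and changing both signs amounts to replacing each $R_i$ by $1/R_i$. We may therefore assume that $\alpha'>0\geq\beta'$. Write $\Delta=\Delta_{\alpha',\beta'}$. From \eqref{eqn:ab-all},
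\begin{equation}\label{eqn:three-point}
\Delta(x,y)=\Delta(x,0)+\Delta(0,y)+\int_0^xe^{\alpha's}\dd s\int_y^0e^{\beta't}\dd t .
\end{equation}
Fix indices $i\neq j$, and take $x_i=L$, $x_j=-L^2$ and $x_k=0$ for all other $k$. Put $U=\int_0^Le^{\alpha's}\dd s$ and $V=\int_{-L^2}^0e^{\beta't}\dd t\geq L^2$. Both $\Delta(L,0)$ and $\Delta(0,L)$ are at most $LU$, and both $\Delta(0,-L^2)$ and $\Delta(-L^2,0)$ are at most $V/\alpha'$. The product in \eqref{eqn:three-point} equals $UV$ at $(x_i,x_j)$ and is at most $L/\alpha'$ at $(x_j,x_i)$. Hence, as $L\to\infty$, the matrix $(\Delta(x_k,x_l)/(UV))_{k,l}$ tends to the matrix with a single $1$ in position $(i,j)$.

The matrices of divergences on finite measure spaces thus form a convex cone whose closure is the whole nonnegative orthant of off-diagonal entries. A convex set in finite dimensions contains the interior of its closure, which proves the proposition. \qed

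\end{document}
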